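# THE COMPLEXITY OF SELF-CONCORDANT BARRIER METHODS FOR APPROXIMATELY MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monteiro, Sicre, and Svaiter solve a monotone variational inequality whose map has an $L$-Lipschitz derivative, over a set with an $\eta$-self-concordant barrier, in $\mathcal O(\eta^{1/6}\kappa^{2/3})$ Newton steps plus a logarithmic multiple of $\sqrt\eta$. Here $\kappa=LD^3/\varepsilon$, the set has radius at most $D$, and $\varepsilon$ is the required gap. We determine how far such a bound can be improved by methods that tolerate a monotonicity defect $\delta=\theta\varepsilon$. We assume that the defect and smoothness bounds hold within distance $(\delta/L)^{1/3}$ of the set, that the analytic center is given, and that the barrier is a black box. For large $\kappa$ and $\kappa^{-4/5}\le\theta\le1/144$, the optimal dimension-free number of oracle calls is

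$$\kappa^{2/3}\theta^{1/3}+\sqrt\eta\,\kappa^{1/3}\theta^{5/12},$$

up to logarithmic factors. The lower bound holds for randomized methods, and the upper bound is attained by a deterministic method based on Newton systems. In particular, when $\theta$ is constant, $\sqrt\eta$ must multiply a power of $1/\varepsilon$, and the exponent $2/3$ cannot be lowered.

**Key words.** self-concordant barriers, variational inequality, enlargement, lower complexity bounds, proximal point method, Newton method

**AMS subject classifications.** 90C60, 90C51, 47H05, 47J20, 65K10

## 1. Introduction.

In what follows, $\mathbf E$ is a finite-dimensional Euclidean space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We consider the variational inequality (VI) given by a map $F$ and a compact convex set $X\subset\mathbf E$. The quality of a point $x\in X$ is measured by

$$\operatorname{gap}_F(x):=\max_{y\in X}\,\langle F(y),x-y\rangle. \tag{1.1}$$

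Suppose that $F$ is monotone, $F'$ is $L$-Lipschitz, and $X$ lies in a ball of radius $D$. Let $\kappa=LD^3/\varepsilon$. The Newton proximal extragradient method of Monteiro and Svaiter [11] reaches gap $\varepsilon$ after about $\kappa^{2/3}$ linearized VIs. Monteiro, Sicre, and Svaiter [10] replaced these subproblems by linear systems, using an $\eta$-self-concordant (SC) barrier for $X$. Their ergodic bound is $\mathcal O(\eta^{1/6}\kappa^{2/3})$ plus a logarithmic multiple of $\sqrt\eta$.

H. Zhang et al. [15], X. Zhang et al. [16], and Jiang and Yoon [9] have since lowered the exponent $2/3$ to $2/5$, which is optimal for the tangent residual. These works assume exact monotonicity and do not charge for operations with $X$.

The framework behind [10, 11] measures errors by the enlargement of a monotone operator [4]. If the operator values themselves carry errors of this kind, then the map seen by a method satisfies only

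$$\langle F(x)-F(y),x-y\rangle\ge-\delta. \tag{1.2}$$

Such a defect adds just $\delta$ to the usual gap estimate for an ergodic mean. This raises two questions. Which improvements of the bound of [10] are compatible with $\delta>0$? And does the cost of the barrier add to the cost of the map, or multiply it?

This paper answers both questions under the conditions of section 3. The main ones are that (1.2) and the Lipschitz bound hold within distance $(\delta/L)^{1/3}$ of $X$, that the analytic center is given, and that the barrier is accessed through an oracle. Let $\theta=\delta/\varepsilon$. For large $\kappa$ and $\kappa^{-4/5}\le\theta\le1/144$, we show that the optimal dimension-free number of oracle calls is

$$\mathcal C:=\kappa^{2/3}\theta^{1/3}+\sqrt\eta\,\kappa^{1/3}\theta^{5/12}, \tag{1.3}$$

up to the cube of a logarithm. Our main contribution is the second term. We know of no published lower bound for such VIs in which the barrier parameter multiplies a power of $1/\varepsilon$. For constant $\theta$, the complexity is $\kappa^{2/3}+\sqrt\eta\,\kappa^{1/3}$, which has the order of the bound of [10] both at $\eta=1$ and at $\eta=\kappa$. Our lower bound needs $\delta>0$ and makes no claim about exactly monotone maps.

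The closest earlier work on inexactness is the following. Devolder, Glineur, and Nesterov [7] showed that accelerated first-order methods for convex minimization must accumulate oracle errors. Agafonov et al. [1] studied monotone VIs with inexact Jacobians. The first term of (1.3) has the form of their error term for a Jacobian error $(L^2\delta)^{1/3}$, although our Jacobians are exact. Neither work involves a barrier. Geometric lower bounds for interior-point methods, such as [2], concern trajectories near the central path, whereas our queries need not even be feasible.

Several ideas in the proofs are borrowed. Hiding a chain of random directions is a standard technique (see [6]), and switching a coordinate according to the size of the later ones is adapted from [3]. The level-set barrier of Lemma A.1 is a variant of a construction in [14, section 5.1]. In the upper bound, the second-difference estimate follows the idea of [15, 16], the averaging step is a form of dual averaging [13], and the step count in Proposition 5.1 follows the idea of [8]. The Newton analysis builds on [10].

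Section 2 collects facts on enlargements and barriers. Section 3 states the problem and the oracle model. Section 4 constructs the hard instances and proves the lower bound. Section 5 presents the matching method and compares the results with [10]. The appendix proves the lemma on level sets.

**1.1. Notation.** We write $t_+=\max\{t,0\}$. The constants in $\mathcal O(\cdot)$ are absolute. For $v\in\mathbf E$, let

$$|v|_X:=\max_{y,y'\in X}\langle v,y-y'\rangle.$$

The Bregman distance of a differentiable convex function $f$ is $V_f(y,x):=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. It satisfies

$$\langle\nabla f(a)-\nabla f(b),x-y\rangle=V_f(x,b)+V_f(y,a)-V_f(x,a)-V_f(y,b). \tag{1.4}$$

## 2. Technical background.

The first subsection below treats approximately monotone maps. The second lists the properties of SC functions that we use.

**2.1. Enlargements and approximate monotonicity.** The $\epsilon$-enlargement of $T:\mathbf E\rightrightarrows\mathbf E$ is

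$$T^\epsilon(x):=\{v:\ \langle v-v',x-x'\rangle\ge-\epsilon\ \text{ whenever } v'\in T(x')\}.$$

A map $F$ is *$\delta$-monotone* on a set $Y$ if (1.2) holds for all $x,y\in Y$. For example, every selection of $T^{\delta/4}$ with $T$ maximal monotone is $\delta$-monotone, by the transportation formula [5].

Given points $x_j\in Y$ and weights $\omega_j\ge0$ with sum one, we define their *mean triple* $(\bar x,\bar F,c)$ by

$$\bar x=\sum_j\omega_jx_j,\qquad \bar F=\sum_j\omega_jF(x_j),\qquad c=\sum_j\omega_j\langle F(x_j),x_j-\bar x\rangle.$$

LEMMA 2.1. *If $F$ is $\delta$-monotone on $Y$, then any two mean triples satisfy*

$$\langle\bar F'-\bar F,\bar x'-\bar x\rangle\ge-\delta-c-c'.$$

*In particular, $c\ge-\delta/2$, and $\langle F(y)-\bar F,y-\bar x\rangle\ge-\delta-c$ for every $y\in Y$.*

*Proof.* Average (1.2) over the pairs $(x_i,x_j')$ with weights $\omega_i\omega_j'$. For the last two claims, let the second family be the first one or the single point $y$. ∎

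**2.2. Self-concordant functions and barriers.** A closed convex function $f$ with open domain is SC if it is $C^3$ there and $|f'''(x)[u,u,u]|\le2\langle\nabla^2f(x)u,u\rangle^{3/2}$. It is an $\eta$-SC barrier if also $\langle\nabla f(x),u\rangle^2\le\eta\langle\nabla^2f(x)u,u\rangle$. Both properties are preserved by affine substitutions and by sums, and barrier parameters add. When $\nabla^2f(x)$ is nonsingular, $\|\cdot\|_x$ denotes the norm it induces and $\|\cdot\|_x^*$ the dual norm.

PROPOSITION 2.2. *Let $f$ be SC with nonsingular Hessian, let $x,y\in\operatorname{dom}f$, and let $t:=\|d\|_x<1$. Then:*

(a) *$x+d\in\operatorname{dom}f$, and the norms $\|\cdot\|_x$ and $\|\cdot\|_{x+d}$ differ by a factor of at most $(1-t)^{-1}$;*

(b) *$V_f(x+d,x)\le-t-\log(1-t)$;*

(c) *$\|\nabla f(x+d)-\nabla f(x)-\nabla^2f(x)d\|_{x+d}^*\le t^2/(1-t)^2$.*

*If $f$ is an $\eta$-SC barrier with $\eta\ge1$, then also:*

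(d) *$\lambda:=\langle\nabla f(x),y-x\rangle/\eta<1$ and $f(y)\ge f(x)-\eta\log(1-\lambda)$;*

(e) *$\|y-x\|_x\le6\eta+2\langle\nabla f(x),x-y\rangle$.*

*Proof.* For (a), (b), and (d), see [12, sections 4.1–4.2]. Statement (c) is [10, Proposition 2.6]. By [10, Proposition 2.7], every $v$ with $\|v-\nabla f(x)\|_x^*\le1/2$ satisfies $\langle v,y-x\rangle\le\eta+\sqrt\eta+1/2\le3\eta$. Maximizing over $v$ gives (e). ∎

LEMMA 2.3. *Let $h$ be an $\eta$-SC barrier whose domain lies in $\{\|x\|\le D\}$, and let $\phi=h+\eta\|\cdot\|^2/(2D^2)$. Then, for $x,y\in\operatorname{dom}h$ and $|s|\le1/2$,*

$$s\langle\nabla\phi(x),y-x\rangle\le V_\phi(y,x)+2s^2\eta.$$

*Proof.* With $\lambda$ as in Proposition 2.2(d),

$$s\langle\nabla h(x),y-x\rangle-V_h(y,x)\le\eta[(1+s)\lambda+\log(1-\lambda)]\le\eta[s-\log(1+s)]\le s^2\eta.$$

For the quadratic part of $\phi$, use $s\langle x,y-x\rangle\le\|y-x\|^2/2+s^2D^2/2$. ∎

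## 3. The main problem and the oracle model.

Fix $\eta\ge1$ and $L,D,M,\delta,\varepsilon>0$, and put

$$\kappa:=\frac{LD^3}{\varepsilon},\qquad\theta:=\frac\delta\varepsilon,\qquad r:=\Big(\frac\delta L\Big)^{1/3},\qquad\text{so that}\quad\frac{D^2}{r^2}=\Big(\frac\kappa\theta\Big)^{2/3}. \tag{3.1}$$

An *instance* consists of a function $h$ and a $C^1$ map $F:\mathbf E\to\mathbf E$ with the following properties:

(C.1) $h$ is an $\eta$-SC barrier, $\nabla h(0)=0$, and $X:=\operatorname{cl}(\operatorname{dom}h)\subset\{\|x\|\le D\}$.

(C.2) $F$ is $\delta$-monotone on $X_r:=\{x:\operatorname{dist}(x,X)\le r\}$.

(C.3) $F'$ is $L$-Lipschitz on $X_r$.

(C.4) $|F(x)|_X\le M$ for all $x\in X$.

The constant $M$ will appear only inside logarithms. For $x\in X$ and $\|d\|=r$, conditions (C.2) and (C.3) give $\langle F'(x)d,d\rangle\ge-\delta-Lr^3/2$. Hence

$$\langle F'(x)u,u\rangle\ge-\frac{3\delta}{2r^2}\|u\|^2\qquad\forall x\in X,\ u\in\mathbf E. \tag{3.2}$$

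This is the only use that our upper bound makes of points outside $X$.

A *method* knows $\mathbf E$ and the parameters, and may call the oracle at any $x$ with $\|x\|\le2D$. The oracle returns $F(x)$ and $F'(x)$. It also returns $h(x)$, $\nabla h(x)$, and $\nabla^2h(x)$, or reports that $x\notin\operatorname{dom}h$. The queries and the output are arbitrary measurable functions of a random seed and the earlier answers, with values in the ball of radius $2D$. The method *succeeds* if its output $x$ lies in $X$ and $\operatorname{gap}_F(x)\le\varepsilon$.

For $x\in X$, success means exactly that $0\in(F+N_X)^\varepsilon(x)$, where $N_X$ is the normal cone operator. A point satisfying either termination criterion of [10], with tolerances $(\bar\rho,\bar\varepsilon)$, has gap at most $\delta+\bar\varepsilon+2D\bar\rho$. Our lower bound therefore applies to both criteria.

## 4. The lower complexity bound.

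This section has three subsections. The first builds a map with $n$ stages that must be discovered in order. The second builds a barrier that places $m$ further directions inside each stage. The third counts the oracle calls. We work in units with $r=1$ and rescale at the end.

Fix integers $n\ge2$, $m\ge0$, $d\ge1$ and scalars $A\ge4$, $D_0\ge\sqrt{3n}\,A$. Let $\mathbf E$ be the product of $n(m+1)$ copies of $\mathbb R^d$, with blocks $x_{i,j}$ for $1\le i\le n$ and $0\le j\le m$. Choose a unit vector $u_{i,j}$ in each block, and define

$$a_i(x):=\langle u_{i,0},x\rangle,\qquad b_i(x):=\langle u_{i,m},x\rangle.$$

The map will push on $a_i$, but it will disclose the next stage only when $b_i$ or a later coordinate is away from zero. The barrier will keep $b_i$ close to $a_i$.

**4.1. The map.** For $\xi\in\mathbb R^n$, let $U\xi:=\sum_i\xi_iu_{i,0}$ and $(\Gamma\xi)_i:=\xi_i-\xi_{i-1}$, where $\xi_0=0$. Then

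$$\|\Gamma\|\le2,\qquad\langle\Gamma\xi,\xi\rangle\ge\tfrac12\|\Gamma\xi\|^2. \tag{4.1}$$

Thus $F_0(x):=U\Gamma a(x)-Au_{1,0}$ is affine and monotone.

Let $\tau:=1/(2\sqrt n)$. Define an even $C^2$ function $p$ by $p(0)=p'(0)=0$ and $p''(t)=2\min\{1,(|t|/\tau-1)_+\}$. It vanishes on $[-\tau,\tau]$ and satisfies

$$p(t)\ge(|t|-2\tau)_+^2,\qquad t^2\le2p(t)+2/n,\qquad p'(t)^2\le4p(t). \tag{4.2}$$

The last inequality holds because $p\ge0$ and $p''\le2$. Now set

$$S_i:=p(b_i)+\sum_{k>i}p(a_k),\qquad w_i:=a_i(1-S_i)_+^3,\qquad F(x):=F_0\big(x-Uw(x)\big). \tag{4.3}$$

LEMMA 4.1. *The map $F$ is $C^2$. On the convex set $Z:=\{x:|a_i(x)-b_i(x)|\le3\ \forall i\}$, the following statements hold:*

(a) *$\|w(x)\|\le6$;*

(b) *$F$ is $72$-monotone, and $F(x)\in F_0^{18}(x)$;*

(c) *$F'$ is $400$-Lipschitz.*

*Proof.* Both $p$ and $\beta(t):=(1-t)_+^3$ are $C^2$, and hence so is $F$. Fix $x\in Z$ and let $I:=\{i:S_i<1\}$. For $i\notin I$, the function $w_i$ and its first two derivatives vanish at $x$.

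If $I\ne\emptyset$, let $i_0:=\min I$. By (4.2),

$$b_{i_0}^2+\sum_{k>i_0}a_k^2\le2S_{i_0}+2\le4.$$

Hence $|a_{i_0}|\le5$ and $\sum_{i\in I}a_i^2\le29<36$. This proves (a).

For $x'\in Z$, let $\xi:=(a-w)(x)-(a-w)(x')$. By (4.1),

$$\langle F(x)-F(x'),x-x'\rangle=\langle\Gamma\xi,\xi+w(x)-w(x')\rangle\ge-\tfrac12\|w(x)-w(x')\|^2\ge-72.$$

The same computation, with $x'\in\mathbf E$ arbitrary and $w(x')$ replaced by $0$, gives the inclusion in (b).

For (c), let dots denote derivatives along a unit vector. The linear forms occurring in $S_i$ are orthonormal. So (4.2) gives $|\dot S_i|\le2$ and $|\ddot S_i|\le2$ for $i\in I$. Since $|\beta'|\le3$ and $|\beta''|\le6$ on $[0,\infty)$,

$$|\ddot w_i|=\big|2\dot a_i\beta'(S_i)\dot S_i+a_i\big(\beta''(S_i)\dot S_i^2+\beta'(S_i)\ddot S_i\big)\big|\le12|\dot a_i|+30|a_i|.$$

Thus $\|\ddot w\|\le192$ and $\|\ddot F\|\le384$. By polarization, the symmetric bilinear map $F''(x)$ has norm at most $384$. ∎

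Note that the constants in Lemma 4.1 do not depend on $n$ or $A$.

**4.2. The barrier.** If $m=0$, let $h(x):=-\log(D_0^2-\|x\|^2)$. Suppose now that $m\ge1$. Let $\gamma(t):=\int_0^t\min\{1,(s-1)_+\}\,ds$, and define even functions $f_+$ on $\mathbb R$ and $f_-$ on $(-5/2,5/2)$ by

$$f_\pm(0)=f_\pm'(0)=0,\qquad f_\pm''(t)=\big(1\pm\gamma(|t|)\big)^{-2}.$$

Both equal $t^2/2$ on $[-1,1]$. Since $\gamma(t)=t-3/2$ for $t\ge2$, the function $f_-$ tends to infinity at $\pm5/2$, and

$$|f_+'|\le2+\int_2^\infty(t-1/2)^{-2}\,dt<3.$$

Both functions are SC, because $\gamma(|\cdot|)$ is $C^1$ and $1$-Lipschitz.

Put $\sigma_0=\sigma_m=3m$ and $\sigma_j=3m^{3/2}$ for $0<j<m$. Let

$$t_{i,j}:=\sigma_j\langle u_{i,j},x\rangle,\qquad\pi_{i,j}:=\sigma_j^2\|x_{i,j}\|^2-t_{i,j}^2,$$

and define

$$q(x):=\sum_{i=1}^n\sum_{j=1}^m\big[\pi_{i,j-1}+\pi_{i,j}+f_+(t_{i,j-1}+t_{i,j})+f_-(t_{i,j-1}-t_{i,j})\big]. \tag{4.4}$$

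Finally, with $\bar q:=18nm^2A$, let

$$h(x):=-\log(D_0^2-\|x\|^2)-4\bar q\log(\bar q-q(x)). \tag{4.5}$$

Three features of (4.4) matter. First, $f_-$ ties consecutive coordinates together. Second, $f_+$ grows only linearly, which keeps the barrier parameter small. Third, when both of its coordinates are small, a bracket equals $\sigma_{j-1}^2\|x_{i,j-1}\|^2+\sigma_j^2\|x_{i,j}\|^2$ and so reveals neither direction.

LEMMA 4.2. *For every $m\ge0$, the function $h$ is a $(1+72nm^2A)$-SC barrier with $\nabla h(0)=0$. The set $X=\operatorname{cl}(\operatorname{dom}h)$ has the following properties:*

(a) *every point within distance $1$ of $X$ lies in $Z$;*

(b) *if $x\in X$ and $|a_n(x)|\le1$, then $\operatorname{gap}_F(x)$ and $\operatorname{gap}_{F_0}(x)$ are at least $A^2/8$.*

*Proof.* The first term of (4.5) is a $1$-SC barrier. For $m\ge1$, each $\pi_{i,j}$ is a nonnegative convex quadratic, so $q$ is nonnegative and SC. Lemma A.1 then gives the parameter. Since $h$ is even, $\nabla h(0)=0$.

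If $m=0$, then $a_i=b_i$. Otherwise $|t_{i,j-1}-t_{i,j}|\le5/2$ on $X$, and hence $|a_i-b_i|\le5/6$ there. This implies (a).

For (b), let $\xi:=(A,\dots,A,A/2)\in\mathbb R^n$. Take $y=U\xi$ if $m=0$, and $y_{i,j}=(3m\xi_i/\sigma_j)u_{i,j}$ otherwise. In both cases $\|y\|^2\le3\|\xi\|^2<D_0^2$. If $m\ge1$, then also

$$q(y)=m\sum_if_+(6m\xi_i)<\bar q.$$

Thus $y\in X$. Since $b_i(y)=\xi_i\ge2$, relation (4.2) gives $S_i(y)\ge1$ for all $i$. Hence $w(y)=0$ and $F(y)=F_0(y)=-(A/2)u_{n,0}$. Therefore

$$\langle F(y),x-y\rangle=\frac A2\Big(\frac A2-a_n(x)\Big)\ge\frac{A^2}8.\qquad∎$$

**4.3. The number of oracle calls.** List the vectors $u_{i,j}$ in lexicographic order as $u_1,\dots,u_{n(m+1)}$. Let $F^{[k]}$ and $h^{[k]}$ be given by the formulas above with $u_l$ replaced by $0$ for all $l>k$. Put

$$\tau_0:=\min\{\tau,\ (m+1)^{-3/2}/6\}.$$

LEMMA 4.3. *On the open set where $|\langle u_l,x\rangle|<\tau_0$ for all $l\ge k$, we have $F=F^{[k]}$ and $h=h^{[k]}$, infinite values included.*

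*Proof.* Let $u_k$ belong to stage $i$. On the stated set, $S_{i'}=0$ and hence $a_{i'}-w_{i'}=0$ for all $i'\ge i$. Moreover, $p(a_{i'})=0$ for $i'>i$. What remains of (4.3) involves only $u_1,\dots,u_k$.

Next consider a bracket of (4.4) that involves some $u_l$ with $l>k$. Both of its coordinates have modulus below $1/2$, so it equals $\sigma_{j-1}^2\|x_{i',j-1}\|^2+\sigma_j^2\|x_{i',j}\|^2$ for the corresponding pair $(i',j)$. All these simplifications apply equally to $F^{[k]}$ and $h^{[k]}$. ∎

We can now prove the main result.

THEOREM 4.4. *There is an absolute constant $c_0>0$ with the following property. Suppose that*

$$\eta\ge1,\qquad0<\theta\le1,\qquad\kappa^{2/3}\theta^{1/3}\ge21600,\qquad M\ge LD^3,$$

*and let $\mathcal C$ be given by (1.3). Then there is a space $\mathbf E$ in which every randomized method making at most $c_0\mathcal C$ oracle calls fails, with probability at least $3/4$, on some instance satisfying (C.1)–(C.4).*

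*This instance has $F(x)\in F_0^\delta(x)$ on $X_r$ for an affine monotone map $F_0$, and the conclusion also holds when the gap is measured with $F_0$.*

*Proof.* Choose

$$A=\frac{60}{\sqrt\theta},\qquad D_0=\frac Dr,\qquad n=\Big\lfloor\frac{D_0^2}{3A^2}\Big\rfloor=\Big\lfloor\frac{\kappa^{2/3}\theta^{1/3}}{10800}\Big\rfloor,\qquad m=\bigg\lfloor\sqrt{\frac{\eta-1}{72nA}}\bigg\rfloor.$$

Then $n\ge2$. Consider the rescaled pair

$$x\mapsto h(x/r),\qquad x\mapsto\frac{\delta}{400r}F(x/r),$$

and rescale $F_0$ in the same way. Lemmas 4.1 and 4.2 give (C.1)–(C.3) and the asserted inclusion.

The rescaling multiplies gaps and $|F|_X$ by $\delta/400$. Before rescaling, $\|F\|\le A+2D_0\le3D_0$ on $X$. Since $6D_0^2\delta/400\le D_0^3\delta=LD^3$, condition (C.4) holds. Also $(A^2/8)(\delta/400)>\varepsilon$. By Lemma 4.2(b), it therefore suffices to show that the output, in unscaled coordinates, has $|a_n|\le1$ with probability at least $3/4$.

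Let $N:=(n-1)(m+1)$, so that $u_{N+1}=u_{n,0}$. Consider a method with at most $N$ calls, padded so that it makes exactly $N$. Draw the vectors $u_l$ independently and uniformly from the unit spheres of their blocks.

Run the method against an auxiliary oracle that answers the $k$th query using $(F^{[k]},h^{[k]})$. Let $x^1,\dots,x^N$ be the queries and $x^{N+1}$ the output. The point $x^k$ depends only on the seed and on $u_1,\dots,u_{k-1}$. For $l\ge k$, Chebyshev's inequality therefore gives

$$\Pr\{|\langle u_l,x^k\rangle|\ge\tau_0\}\le\frac{4D_0^2}{d\tau_0^2}.$$

Take $d\ge16n^2(m+1)^2D_0^2/\tau_0^2$. With probability at least $3/4$, none of these events occurs. In that case, Lemma 4.3 and induction on $k$ show that the auxiliary run is the true run, and its output satisfies $|a_n|<\tau_0\le1$. Hence some fixed choice of the vectors $u_l$ makes the method fail with probability at least $3/4$.

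Finally,

$$N\ge\frac n2\max\bigg\{1,\sqrt{\frac{\eta}{144nA}}\bigg\}.$$

Here $n$ has order $\kappa^{2/3}\theta^{1/3}$ and $\sqrt{n/A}$ has order $\kappa^{1/3}\theta^{5/12}$. Thus $N\ge c_0\mathcal C$. ∎

## 5. An averaged proximal interior-point method.

This section shows that Theorem 4.4 is sharp up to logarithmic factors when $\kappa^{-4/5}\le\theta\le1/144$. The first subsection gives a Newton procedure whose cost is governed by a Bregman distance. The second states the method and analyzes one round of it. The third derives the complexity bound.

**5.1. A path-following procedure.** By a *Newton step* we mean one oracle call at a point of $\operatorname{dom}h$, followed by the solution of at most two linear systems with the same matrix.

PROPOSITION 5.1. *Assume (C.1), and let $f=h+\sigma\|\cdot\|^2/2$ with $\sigma>0$. Let $Q$ be a $C^1$ map whose value and derivative are available from an oracle call. Suppose that, on $X$, the derivative $Q'$ is $\sigma^{3/2}$-Lipschitz and*

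$$\langle Q'(x)u,u\rangle\ge-\frac\sigma2\|u\|^2.$$

*Let $x_0\in\operatorname{dom}h$, and let $P\ge3$ be an upper bound for $\eta$, $\sigma D^2$, $|\nabla f(x_0)|_X$, and $\max_{x\in X}|Q(x)|_X$. Then one can compute $\hat x\in\operatorname{dom}h$ with $|Q(\hat x)+\nabla f(\hat x)|_X\le1$ in*

$$\mathcal O\Big(\log P+\sqrt{V_f(\hat x,x_0)\log P}\Big)$$

*Newton steps.*

*Proof.* Local norms in this proof refer to $f$. Let $V:=V_f(\cdot,x_0)$ and

$$e(x,t):=t[Q(x)+\nabla f(x_0)]+\nabla V(x).$$

We maintain $\|e(x,t)\|_x^*\le1/80$ while raising $t$ to $1$. Proposition 2.2(a) gives $\|v\|_x^*\le|v|_X/2$, so this invariant holds at $(x_0,1/(80P))$.

*One step.* The operator $H:=tQ'(x)+\nabla^2f(x)$ satisfies $\langle Hu,u\rangle\ge\|u\|_x^2/2$. Let

$$d(\xi):=H^{-1}\big(\xi\nabla V(x)-e(x,t)\big).$$

Then $\|d(0)\|_x\le2\|e(x,t)\|_x^*\le1/40$. Take the largest $\xi\in[0,\min\{1/20,1-t\}]$ for which $d:=d(\xi)$ has $\|d\|_x\le1/20$; this requires only a scalar quadratic equation. Set $x^+=x+d$ and $t^+=t/(1-\xi)$. Then

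$$(1-\xi)\,e(x^+,t^+)=\mathcal R-\xi[\nabla f(x^+)-\nabla f(x)], \tag{5.1}$$

where $\mathcal R$ is the linearization error of $tQ+\nabla f$.

Proposition 2.2(a),(c) and the inequality $\|v\|_{x^+}^*\le\|v\|/\sqrt\sigma$ give

$$\|\mathcal R\|_{x^+}^*\le2\|d\|_x^2,\qquad\|\nabla f(x^+)-\nabla f(x)\|_{x^+}^*\le2\|d\|_x.$$

Hence $\|e(x^+,t^+)\|_{x^+}^*\le1/95$, and the invariant is preserved.

*The number of steps.* By convexity and the definition of $d$,

$$\xi[V(x^+)-V(x)]\ge\xi\langle\nabla V(x),d\rangle\ge\tfrac12\|d\|_x^2-\tfrac1{80}\|d\|_x. \tag{5.2}$$

The values of $\xi$ sum to at most $\log(80P)$. So there are $\mathcal O(\log P)$ steps with $\xi=1/20$, and by (5.2) each lowers $V$ by less than $1$.

Every other step with $t^+<1$ has $\|d\|_x=1/20$, and the right-hand side of (5.2) is then $1/1600$. Since $\|\nabla V(x)\|_x^*\le P+1$, such a step has $\xi\ge1/(80(P+1))$. Thus $t=1$ is reached in finitely many steps.

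Let $x'$ be the point from which the last step is taken. By (5.2), the sum of $1/\xi$ over the steps of the second kind is $\mathcal O(V(x')+\log P)$. The Cauchy–Schwarz inequality now bounds the total number of steps by

$$\mathcal O\Big(\log P+\sqrt{V(x')\log P}\Big). \tag{5.3}$$

*Final corrections.* At $t=1$, continue with steps having $\xi=0$. By (5.1), each divides the local norm of the residual by at least $10$. After $\mathcal O(\log P)$ of them, we reach a point $\hat x$ whose residual $e=Q(\hat x)+\nabla f(\hat x)$ has $\|e\|_{\hat x}^*\le1/(64P)$.

We have $|\nabla h(\hat x)|_X\le|e|_X+3P$. Proposition 2.2(e), applied to $h$, then gives $\|y-\hat x\|_{\hat x}\le16P+2|e|_X$ for all $y\in X$. Hence

$$|e|_X\le\frac{32P+4|e|_X}{64P},$$

which implies $|e|_X\le1$.

It remains to compare $V(x')$ with $V(\hat x)$. The steps leading from $x'$ to $\hat x$ have local lengths at most $1/20,1/40,1/400,\dots$, so $\|\hat x-x'\|_{x'}\le1/4$ by Proposition 2.2(a). Proposition 2.2(b) and convexity then yield

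$$0\le V(2\hat x-x')\le V(x')+2\langle\nabla V(x'),\hat x-x'\rangle+1\le2V(\hat x)-V(x')+1.$$

Substituting this bound on $V(x')$ into (5.3) completes the proof. ∎

**5.2. The method and preliminary results.** Assume (C.1)–(C.4) and $0<\theta\le1/144$. Define

$$R=\frac1{12\sqrt\theta},\qquad B=\max\Big\{2,\frac{3D^2}{r^2R^3}\Big\},\qquad\hat\eta=\max\{\eta,BR^2\},\qquad\Delta=\frac{\hat\eta}{R^2},$$

$$\bar\mu=\frac\Delta\delta,\qquad\nu=\frac{\hat\eta}{D^2},\qquad\rho=R\nu,\qquad\alpha=\frac1B,\qquad s=\frac1{48R}.$$

Then $h$ is an $\hat\eta$-SC barrier, and

$$R\ge1,\qquad2\le B\le\Delta\le\hat\eta,\qquad\rho r^2\ge3\alpha\Delta\ge3. \tag{5.4}$$

Let $\phi:=h+\nu\|\cdot\|^2/2$ and $\psi:=\phi+\rho\|\cdot\|^2/2$. The method is as follows.

(0) Set $\Lambda=\log(2\bar\mu M+3)$, $J=\lceil B\Lambda\rceil$, $K=\lceil2\Lambda/s\rceil$, and $\mu_k=\bar\mu(1+s)^{k-K}$ for $0\le k\le K$. Set $z_0=0$, $g_0=0$, and $k=1$.

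(1) Apply Proposition 5.1 from the point $z_{k-1}$, with $f=\phi$ and $Q(x)=g_0+\rho(x-z_{k-1})$. Call the result $x_0$.

(2) For $j=1,\dots,J$, apply Proposition 5.1 from the point $x_{j-1}$, with $f=\psi$ and

$$Q(x)=(1-\alpha)g_{j-1}+\alpha\mu_kF(x)-\rho z_{k-1}.$$

Call the result $x_j$, and set $g_j=(1-\alpha)g_{j-1}+\alpha\mu_kF(x_j)$.

(3) Set $z_k=x_J$. Let $(\bar x_k,\bar F_k,c_k)$ be the mean triple of $x_1,\dots,x_J$ with weights $\omega_j$ proportional to $(1-\alpha)^{J-j}$.

(4) If $k=K$, output $\bar x_K$. Otherwise set $g_0\leftarrow g_J$ and $k\leftarrow k+1$, and return to step 1.

**end**

Three remarks are in order. First, in round $k$ we have $|g_j|_X\le\bar\mu M$ and

$$|g_j+\nabla\phi(x_j)+\rho(x_j-z_{k-1})|_X\le1,\qquad0\le j\le J. \tag{5.5}$$

This is the proximal interior equation of [10], with the map replaced by a running average of its values.

Second, Proposition 5.1 applies to every call, with $P=1+\bar\mu M+4R\hat\eta$. The bounds involving $P$ follow from (5.5). In step 1, $Q$ is affine and monotone. In step 2, the conditions on $Q'$ follow from (3.2), because (5.4) gives

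$$\alpha\bar\mu\,\frac{3\delta}{2r^2}\le\frac\rho2,\qquad\alpha\bar\mu L\le\frac{\rho}{3r}\le\rho^{3/2}.$$

Third, step 1 does not involve $F$, so its cost is measured by $V_\phi$ rather than by the larger distance $V_\psi$.

Let $v_k:=z_k-z_{k-1}$ for $k\ge1$. For $k=0$, put $v_0=0$ and $(\bar x_0,\bar F_0,c_0)=(0,F(0),0)$.

LEMMA 5.2. *For $0\le k\le K$,*

$$|\mu_k\bar F_k+\nabla\phi(z_k)+\rho v_k|_X\le2, \tag{5.6}$$

$$\mu_kc_k+V_\psi(\bar x_k,z_k)\le5\Delta,\qquad V_\psi(\bar x_k,z_k)\le6\Delta. \tag{5.7}$$

*Moreover, the points of each round $k\ge1$ satisfy*

$$\sum_{j=1}^JV_\psi(x_j,x_{j-1})\le V_\psi(\bar x_k,x_0)+20\alpha J\Delta. \tag{5.8}$$

*Proof.* The case $k=0$ holds because $\mu_0M\le1$. Let $k\ge1$, and write

$$V=V_\psi,\qquad\Psi=\phi+\frac\rho2\|\cdot-z_{k-1}\|^2,\qquad G=\mu_kF+\nabla\Psi.$$

Put $\zeta:=(1-\alpha)^J\le1/(2\bar\mu M+3)$. Since $g_J=\zeta g_0+(1-\zeta)\mu_k\bar F_k$, we have $|g_J-\mu_k\bar F_k|_X\le1$. Together with (5.5), this gives (5.6).

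Let $e_j:=g_j+\nabla\Psi(x_j)$, so that $|e_j|_X\le1$. The update of $g_j$ reads

$$\alpha G(x_j)=(1-\alpha)[\nabla\Psi(x_{j-1})-\nabla\Psi(x_j)]+e_j-(1-\alpha)e_{j-1}.$$

By (1.4), every $y\in\operatorname{dom}h$ therefore satisfies

$$\alpha\langle G(x_j),x_j-y\rangle\le(1-\alpha)[V(y,x_{j-1})-V(y,x_j)-V(x_j,x_{j-1})]+2. \tag{5.9}$$

Since $\langle\nabla\Psi(x_j),x_j-y\rangle=\Psi(x_j)-\Psi(y)+V(y,x_j)$, it follows that

$$\alpha\big[\mu_k\langle F(x_j),x_j-y\rangle+\Psi(x_j)-\Psi(y)\big]+V(y,x_j)\le(1-\alpha)V(y,x_{j-1})+2.$$

Take $y=z_k$, multiply by $(1-\alpha)^{J-j}/(1-\zeta)$, and sum over $j$. By (5.5),

$$V(z_k,x_0)\le|\nabla\Psi(z_k)-\nabla\Psi(x_0)|_X\le2\bar\mu M+2\le(1-\zeta)/\zeta.$$

Using also the convexity of $\Psi$, we obtain

$$\mu_kc_k+V(\bar x_k,z_k)+\langle\mu_k\bar F_k+\nabla\Psi(z_k),\bar x_k-z_k\rangle\le1+2B.$$

Now (5.6) and (5.4) give the first inequality in (5.7). The second follows from $\mu_kc_k\ge-\Delta/2$.

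Finally, Lemma 2.1, (1.4), and (5.6) yield

$$\langle G(x_j),x_j-\bar x_k\rangle\ge-\mu_k(\delta+c_k)-V(\bar x_k,z_k)-2\ge-8\Delta.$$

Summing (5.9) with $y=\bar x_k$, and using $\alpha\le1/2$ and $\alpha\Delta\ge1$, we get (5.8). ∎

**5.3. Iteration-complexity analysis.** The next lemma compares consecutive rounds. Define

$$Y_k:=\frac\rho2\|v_k\|^2,\qquad W_k:=V_\phi(\bar x_k,z_{k-1}),\qquad E_k:=W_k+\rho\|v_k-(1+s)v_{k-1}\|^2.$$

LEMMA 5.3. *We have $Y_k\le1456R\Delta$ for all $k$, and $\sum_{k=1}^KE_k\le364K\Delta$.*

*Proof.* Let $b:=\bar x_k-\bar x_{k-1}$ and $\tilde v:=(1+s)v_{k-1}$. From the vector in (5.6) for $k$, subtract $1+s$ times the one for $k-1$. Pairing the result with $b$ gives

$$\mu_k\langle\bar F_k-\bar F_{k-1},b\rangle+\langle\nabla\phi(z_k)-\nabla\phi(z_{k-1}),b\rangle-s\langle\nabla\phi(z_{k-1}),b\rangle+\rho\langle v_k-\tilde v,b\rangle\le6\Delta.$$

We bound the four terms from below, using (5.7) each time.

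The first is at least $-16\Delta$ by Lemma 2.1. The second is at least $W_k-12\Delta$ by (1.4).

For the third, apply Lemma 2.3 at $x=z_{k-1}$, once with the pair $(2s,\bar x_k)$ and once with $(-s,\bar x_{k-1})$. This gives

$$s\langle\nabla\phi(z_{k-1}),b\rangle\le\tfrac12W_k+6\Delta+6s^2\hat\eta\le\tfrac12W_k+7\Delta.$$

For the fourth, note that $b-v_k=(\bar x_k-z_k)-(\bar x_{k-1}-z_{k-1})$, so $\rho\|b-v_k\|^2\le48\Delta$. By Young's inequality,

$$\rho\langle v_k-\tilde v,b\rangle\ge Y_k-(1+s)^2Y_{k-1}+\frac\rho4\|v_k-\tilde v\|^2-48\Delta.$$

Adding these estimates, we find

$$\tfrac12W_k+\frac\rho4\|v_k-\tilde v\|^2+Y_k\le(1+3s)Y_{k-1}+89\Delta.$$

Since $\phi$ is $\nu$-strongly convex and $\nu\le\rho$,

$$W_k\ge\frac\nu4\|v_k\|^2-\frac\nu2\|\bar x_k-z_k\|^2\ge24sY_k-6\Delta.$$

Consequently,

$$\tfrac14E_k+(1+6s)Y_k\le(1+3s)Y_{k-1}+91\Delta.$$

As $Y_0=0$, induction gives $Y_k\le91\Delta/(3s)=1456R\Delta$. Summing over $k$ gives the second claim. ∎

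THEOREM 5.4. *Assume (C.1)–(C.4) and $\kappa^{-4/5}\le\theta\le1/144$, and let $\ell:=\log(\eta+\kappa+M/\varepsilon)$. Then the method outputs a point $\bar x_K\in X$ with $\operatorname{gap}_F(\bar x_K)\le\varepsilon$ after $\mathcal O(\mathcal C\ell^3)$ Newton steps.*

*Proof.* We first bound the gap. For $y\in X$, Lemmas 2.1 and 5.2 give

$$\bar\mu\langle F(y),\bar x_K-y\rangle\le6\Delta+2+\langle\nabla\phi(z_K)+\rho v_K,y-\bar x_K\rangle.$$

Proposition 2.2(d), Lemma 2.3 with the value $-1/2$, and Lemma 5.3 give, respectively,

$$\langle\nabla\phi(z_K),y-z_K\rangle\le3\hat\eta,\qquad\langle\nabla\phi(z_K),z_K-\bar x_K\rangle\le12\Delta+\hat\eta,\qquad\rho\|v_K\|\le\frac{54\hat\eta}D.$$

Hence $\operatorname{gap}_F(\bar x_K)\le132\hat\eta/\bar\mu=132R^2\delta\le\varepsilon$.

We next bound the Bregman distances that determine the cost of round $k$. Let

$$\Omega(y):=V_\phi(y,z_{k-1})+\frac\rho2\|y-z_{k-1}-v_{k-1}\|^2.$$

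Relation (5.5), at the start of this round and at the end of the previous one, shows that $|\nabla\Omega(x_0)|_X\le2$. For $k=1$, use $g_0=\nabla\phi(0)=0$ in place of the previous round. Since $V_\Omega=V_\psi$,

$$V_\phi(x_0,z_{k-1})+V_\psi(\bar x_k,x_0)\le\Omega(\bar x_k)+2.$$

Now write

$$\bar x_k-z_{k-1}-v_{k-1}=(\bar x_k-z_k)+\big(v_k-(1+s)v_{k-1}\big)+sv_{k-1}.$$

By (5.7) and Lemma 5.3, this gives $\Omega(\bar x_k)=\mathcal O(E_k+\Delta)$.

Both $\Lambda$ and $\log P$ are $\mathcal O(\ell)$. Therefore the method calls Proposition 5.1 a total of $K(J+1)=\mathcal O(RB\ell^2)$ times. By (5.8) and Lemma 5.3, the Bregman distances of these calls sum to

$$\sum_{k=1}^K\mathcal O(E_k+\Delta\ell)=\mathcal O(R\Delta\ell^2).$$

The Cauchy–Schwarz inequality then bounds the number of Newton steps by

$$\mathcal O\big(\ell^3(RB+R\sqrt{B\Delta})\big)=\mathcal O\big(\ell^3(RB+\sqrt{\eta B})\big).$$

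Finally, (3.1) and $\theta\ge\kappa^{-4/5}$ imply $B=\mathcal O(\kappa^{2/3}\theta^{5/6})$. Hence $RB+\sqrt{\eta B}=\mathcal O(\mathcal C)$. ∎

We close by comparing Theorems 4.4 and 5.4 with earlier bounds, ignoring logarithmic factors.

First, let $\theta\le1/144$ be constant, so that the complexity is $\kappa^{2/3}+\sqrt\eta\,\kappa^{1/3}$. In the range $\kappa\ge\eta$, the bound $\eta^{1/6}\kappa^{2/3}$ of [10, Theorem 4.8] remains attainable. On that range its exponent $2/3$ cannot be lowered, as $\eta=1$ shows. With $2/3$ fixed, the exponent $1/6$ cannot be lowered either, as $\eta=\kappa$ shows. The factor $\eta^{1/6}$ can be dropped entirely once $\kappa\ge\eta^{3/2}$. For $1\ll\kappa\ll\eta$, no method attains the bound of [10] on this class.

Second, for constant $\theta$ there is no additive bound $\sqrt\eta\,\kappa^a+\Phi(\kappa)$ with $a<1/3$, whatever the function $\Phi$. This follows from Theorem 4.4 by letting $\eta\to\infty$ and then $\kappa\to\infty$.

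Third, the proof of Theorem 5.4 uses only (3.2) and the restrictions of (C.2)–(C.4) to $X$, and these remain true when $\delta$ is increased. Its bound at $\theta=\kappa^{-4/5}$, namely $\kappa^{2/5}+\sqrt\eta$, therefore holds for all smaller defects. Theorem 4.4 shows that both terms grow beyond this threshold. Thus the exponent $2/5$ found in [9, 15, 16] survives precisely up to defects of order $\varepsilon^{9/5}(LD^3)^{-4/5}$.

Our results leave a factor $\ell^3$ between the two bounds. The second term of the lower bound also relies on an unknown barrier, and on a map whose defect is controlled only near $X$. We do not claim that term for explicitly given barriers, or for maps that are $\delta$-monotone on all of $\mathbf E$.

## Appendix A. A technical lemma.

LEMMA A.1. *Let $q\ge0$ be SC, and let $\bar q\ge1$ satisfy $\bar q>\inf q$. Then $H:=-4\bar q\log(\bar q-q)$ is a $4\bar q$-SC barrier with domain $\{q<\bar q\}$.*

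*Proof.* Since $q$ is closed and has open domain, $q=\bar q$ on the boundary of $\{q<\bar q\}$. Hence $H$ is closed.

Put $k=4\bar q$ and $t=\bar q-q\in(0,\bar q]$, and let primes denote derivatives along a fixed direction. Define

$$a:=\sqrt{kq''/t},\qquad b:=\sqrt k\,|q'|/t.$$

Then $H''=a^2+b^2$ and $(H')^2=kb^2\le kH''$. Moreover,

$$|H'''|\le2\sqrt{t/k}\;a^3+\frac{3a^2b+2b^3}{\sqrt k}\le a^3+\frac{3a^2b+2b^3}2\le2(a^2+b^2)^{3/2}.$$

The last step uses $3a^2b+2b^3\le2(a^2+b^2)^{3/2}$, which follows by squaring. ∎

## REFERENCES

[1] A. Agafonov, P. Ostroukhov, R. Mozhaev, K. Yakovlev, E. Gorbunov, M. Takáč, A. Gasnikov, and D. Kamzolov, *Exploring Jacobian inexactness in second-order methods for variational inequalities: Lower bounds, optimal algorithms and quasi-Newton approximations*, arXiv:2405.15990, 2024.

[2] X. Allamigeon, S. Gaubert, and N. Vandame, *No self-concordant barrier interior point method is strongly polynomial*, arXiv:2201.02186, 2022.

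[3] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, *Lower bounds for non-convex stochastic optimization*, Math. Program., 199 (2023), pp. 165–214.

[4] R. S. Burachik, A. N. Iusem, and B. F. Svaiter, *Enlargement of monotone operators with applications to variational inequalities*, Set-Valued Anal., 5 (1997), pp. 159–180.

[5] R. S. Burachik and B. F. Svaiter, *ε-enlargements of maximal monotone operators in Banach spaces*, Set-Valued Anal., 7 (1999), pp. 117–132.

[6] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program., 184 (2020), pp. 71–120.

[7] O. Devolder, F. Glineur, and Y. Nesterov, *First-order methods of smooth convex optimization with inexact oracle*, Math. Program., 146 (2014), pp. 37–75.

[8] P. Dvurechensky and Y. Nesterov, *Global performance guarantees of second-order methods for unconstrained convex minimization*, CORE Discussion Paper 2018/32, 2018.

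[9] R. Jiang and T. Yoon, *Anchored extra-proximal methods: Optimal higher-order methods for monotone inclusion problems*, arXiv:2609.30212, 2026.

[10] R. D. C. Monteiro, M. R. Sicre, and B. F. Svaiter, *A hybrid proximal extragradient self-concordant primal barrier method for monotone variational inequalities*, SIAM J. Optim., 25 (2015), pp. 1965–1996.

[11] R. D. C. Monteiro and B. F. Svaiter, *Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems*, SIAM J. Optim., 22 (2012), pp. 914–935.

[12] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer Academic, Boston, 2004.

[13] Y. Nesterov, *Primal-dual subgradient methods for convex problems*, Math. Program., 120 (2009), pp. 221–259.

[14] Y. Nesterov, *Lectures on Convex Optimization*, 2nd ed., Springer, Cham, 2018.

[15] H. Zhang, W. Wu, C. Zhang, C. Fang, H. Li, and Z. Lin, *Matching higher-order oracle complexity for smooth monotone variational inequalities*, arXiv:2609.13462, 2026.

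[16] X. Zhang, L. Chen, L. Pan, C. Liu, J. Yang, and J. Zhang, *Optimal high-order methods for solving monotone variational inequalities*, arXiv:2609.23557, 2026.
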